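# Consensus with Delays on Balanced Networks: Finite-Memory Weight Rules Either Count Messages or Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which weights make the weighted-averaging consensus algorithm converge in polynomial time when links change and messages are delayed. The communication graphs on the $m$ agents are balanced (for example, undirected), have degree at most $d$, and are jointly connected over any $B$ steps. Delays are arbitrary up to a bound $\tau\ge1$. Messages carry only values. All agents use one deterministic rule that computes weights, bounded away from zero, from the numbers of messages sent and received in each step so far.

We give a rule that counts outstanding messages and needs no knowledge of the parameters. For fixed $d,\tau,B$, it halves the disagreement in $O(m^2)$ steps. Our main result is a converse: a rule with any amount of memory either has a worst-case halving time exponential in $m$, or comes arbitrarily close to counting on arbitrarily long intervals. For finite-memory rules this yields an exact classification into quadratic and exponential rules. The least number of memory states that avoids exponential time is exactly $d\tau+1$.

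## 1 Introduction

Networks of sensors, vehicles and processors often have to agree on a common value without a coordinator, over links that come and go and that deliver messages late. The time needed for agreement enters the performance bounds of many distributed estimation and optimization methods. Its growth with the number $m$ of agents therefore determines whether these methods can be used at scale.

In the standard algorithm, analyzed by Tsitsiklis [16], each agent replaces its value by a weighted average of that value and the values it has just received. Nedić and Ozdaglar [11] obtained an explicit rate for this algorithm under bounded delays. If the weights are at least $\eta$, the links are used every $B$ steps, and the delays are at most $\tau$, their estimate contracts by a factor $1-\eta^{B_2}$ every $B_2=(m-1)B+m(\tau+1)$ steps. The resulting time bound is exponential in $m$, as are those of Cao et al. [3] and Charron-Bost et al. [4]. Without delays there is a remedy: Nedić et al. [10] proved a quadratic bound for doubly stochastic weights. This raises the question of which weights, if any, are fast in the presence of delays.

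In this paper, we address this question for time-varying balanced graphs of degree at most $d$, with arbitrary delays of at most $\tau\ge1$. As in [11], a message carries only a value and is used on arrival with weight at least $\eta$. All agents choose their weights by the same deterministic rule, which may use the whole record of how many messages the agent sent and received in each step. We measure the time needed to halve the disagreement, in the worst case over schedules and starting times.

Let $n$ be the number of messages an agent has sent minus the number it has received. We say that the agent *counts with capacity $Y$* if it gives every arriving message the weight $1/(Y-n)$. In the setting above, we prove the following.

- **Counting is sufficient.** A rule that learns its capacity has halving time $O(m^2)$ for fixed $d,\tau,B$, without knowing any of these parameters. For $B\ge3$, no rule has a better order in $m$ (Proposition 1).
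- **Counting is necessary.** Any rule that avoids exponential time, even with unbounded memory, must come arbitrarily close to counting on arbitrarily long intervals. This is our main result (Proposition 2).
- **Finite-memory rules can be classified.** Such a rule is quadratic if it counts with a bounded number of changes of capacity, and it is exponential otherwise. Exactly $d\tau+1$ states are needed for quadratic time. In particular, every memoryless rule is exponential (Proposition 3).
- **The cost of not counting can be quantified.** For the usual symmetric weights with constant gain $\alpha\le 1/(2d(\tau+1))$, the halving time is of order $\alpha^{-1}m^2e^{\Theta(\alpha m)}$ when $d$, $\tau$ and $B\ge6\tau$ are fixed. The lower bound holds even if every message has the same delay (Proposition 4).

The necessity proof assigns to each message its influence on the eventual consensus value. If these influences fluctuate persistently, we connect copies of the agent so that influence drifts toward the two ends of a long chain. The ends then disagree for an exponential time. Thus a fast rule must give messages equal influence, and equal influence forces the counting formula.

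Our work is related to the literature on convergence times without delays. Olshevsky and Tsitsiklis proved a quadratic lower bound for smooth memoryless averaging algorithms [12]. They also showed that the equal-neighbor rule is polynomial when degrees are fixed, while it can be exponential when they fluctuate [13]. Avin et al. [2] and Huang and Kumagai [8] showed that time variation can trap or drive a random walk. These exponential constructions concern particular transition rules, whereas ours starts from an arbitrary rule. Charron-Bost and Lambein-Monette [5] obtained polynomial time without delays by letting agents remember the largest degree they have seen. Our way of learning the capacity adapts their idea.

With delays, the closest polynomial bound that we know is that of Tsianos and Rabbat [15], for a fixed graph with fixed delays. Push-sum methods reach the average under varying delays by transmitting a second variable and conserving mass in transit [6, 15]. Counting also conserves mass, but every message carries one unit, so no second variable is needed. We are not aware of an earlier classification of fast weight rules under delays, or of a lower bound on their memory.

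We use the state augmentation of [16, 11] and quadratic comparison functions as in [10, 14]. Lemma 3 combines the curve method of Lovász and Simonovits [9] with exponential weights like those of Hendrickx and Tsitsiklis [7]. Lemma 4 is a covering argument in the style of Angluin [1].

Section 2 describes the model and the assumptions. Section 3 develops the auxiliary lemmas and then proves the main results. Section 4 contains concluding remarks.

## 2 Consensus Problem

In this section, we describe the algorithm, state our assumptions, and define counting.

### 2.1 Basic Notation and Notions

Agent values are scalars; vectors can be treated one coordinate at a time. The *spread* of a finite family of numbers is its maximum minus its minimum. An *interval* of steps is a set of consecutive nonnegative integers. Step $k$ leads from time $k$ to time $k+1$.

Throughout, $d\ge1$ and $\tau\ge1$ are integers, and
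$$K=d(\tau+1).$$

### 2.2 Consensus Problem with Delay

At step $k$, the agents communicate over a directed graph $(V,E_k)$ without self-loops. Each edge $(j,i)\in E_k$ produces a message $e$ from $j$ to $i$. This message has sending step $\sigma_e=k$, value $v_e=x_j(k)$, and an arrival step $\rho_e\ge\sigma_e$.

Let $M_i(k)$ be the list of messages that arrive at agent $i$ in step $k$. Its order is arbitrary and, as in [15], it may contain several messages from one sender. The graphs, arrival steps and orders together form a *schedule*. The update is
$$x_i(k+1)=a_i(k)x_i(k)+\sum_{e\in M_i(k)}a_ev_e,\qquad a_i(k)+\sum_{e\in M_i(k)}a_e=1.\tag{1}$$

We write $s_i(k)$ and $r_i(k)$ for the numbers of messages that agent $i$ sends and receives in step $k$. The set of messages *in transit* at time $k$ is
$$F(k)=\{e\mid \sigma_e<k\le\rho_e\}.$$

### 2.3 Assumptions

**Assumption 1 (Local Weights Rule)**

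(a) The weight $a_i(k)$ and the ordered list $(a_e)_{e\in M_i(k)}$ are a deterministic function of the observations $(s_i(l),r_i(l))_{0\le l\le k}$. This function, called the *rule*, is the same for all agents and all networks.

(b) There is an $\eta>0$ such that all these weights are at least $\eta$, for all observations that can occur under Assumptions 2 and 4 below.

A rule may depend on the time $k$ and may use unbounded memory. It *has $Q$ states* if it is computed by an automaton with $Q$ states and a fixed initial state. Such an automaton maps its state and the current pair $(s,r)$ to the weights and the next state. The value $x_i$ is stored separately.

**Assumption 2 (Balanced Communication)** In each graph $(V,E_k)$, the in-degree of every agent $i$ equals its out-degree $s_i(k)$, and $s_i(k)\le d$.

Undirected graphs of degree at most $d$ satisfy this assumption. Remark 1 shows that balance cannot simply be dropped.

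**Assumption 3 (Connectivity)** The union of any $B$ consecutive graphs is strongly connected.

**Assumption 4 (Bounded Delays)** Every message satisfies $\rho_e-\sigma_e\le\tau$.

These four assumptions are in force unless stated otherwise.

Let $R(k)$ be the spread of the values held at time $k$ by the agents and the messages in transit. It is nonincreasing in $k$. The *halving time* $T(m,B)$ of a rule is the least $T$ such that
$$R(k_0+T)\le R(k_0)/2$$
for every schedule with at most $m$ agents, every $k_0\ge0$, and every assignment of values at time $k_0$. Like the transition matrix estimates of [11], this notion is uniform in the starting time. It gives the rate estimate $R(k)\le2^{-\lfloor k/T(m,B)\rfloor}R(0)$.

We call a rule *exponential* if there are $B$ and $c>0$ such that $T(m,B)\ge e^{cm}$ for all sufficiently large $m$.

### 2.4 Counting Rules

Each agent can compute its *backlog*
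$$n_i(0)=0,\qquad n_i(k+1)=n_i(k)+s_i(k)-r_i(k).$$
By Assumption 2, $n_i(k)$ is the number of messages in transit toward agent $i$. Hence
$$0\le n_i(k)\le d\tau,\qquad r_i(k)\le n_i(k)+s_i(k)\le K.$$

For any rule, we define the *capacity* of a message $e\in M_i(k)$ by
$$c_e=\frac1{a_e}+n_i(k+1).\tag{2}$$
An agent *counts with capacity $Y$* on an interval if $c_e=Y$ for all messages that it receives in that interval. One may then regard the agent as holding $Y-n_i(k)$ units of mass, and each message as carrying one unit.

The rule that we propose is
$$Y_i(k)=\max\{Y_i(k-1),\,2n_i(k)+2s_i(k)\},\qquad a_e=\frac1{Y_i(k)-n_i(k+1)}\quad\text{for }e\in M_i(k),\tag{3}$$
with a common initial value $Y_i(-1)=Y_0$. For $Y_0=0$ it uses no parameter of the system. For $Y_0=2K$ the capacity never changes, so the rule has $d\tau+1$ states, one for each value of the backlog.

## 3 Convergence Analysis

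We first represent the iteration by a Markov chain. We then establish the lemmas used for the upper and lower bounds, and finally prove the main results.

### 3.1 Reduction to a System without Delay

Following [16, 11], we enlarge the system. Its *nodes* at time $k$ are the agents and the messages in $F(k)$.

We define a *backward chain* on these nodes. From agent $i$ at time $k+1$, it moves to agent $i$ at time $k$ with probability $a_i(k)$, and it *takes* the message $e\in M_i(k)$ with probability $a_e$. In the second case, it stays on $e$ at the times $k,\dots,\sigma_e+1$, if there are any, and it is at the sender of $e$ at time $\sigma_e$.

By Eq. (1), the value of a node at time $k\ge k_0$ is the expected value of the node that its backward chain occupies at time $k_0$.

For $e\in M_i(k)$, let $g_e=|v_e-x_i(k+1)|$. The variance identity for Eq. (1) gives
$$a_i(k)x_i(k)^2+\sum_{e\in M_i(k)}a_ev_e^2-x_i(k+1)^2\ \ge\ \sum_{e\in M_i(k)}a_eg_e^2.\tag{4}$$

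### 3.2 Properties of the Enlarged System

In this subsection, we fix a schedule with $m$ agents and values at time $k_0$. We write
$$D(T)=\sum_{e:\ k_0\le\rho_e<k_0+T}g_e^2 .$$
The first lemma converts a bound on $D(T)$ into a bound on the halving time.

**Lemma 1** Suppose that $a_e\le\theta a_i(k)$ for all $i$, $k$ and $e\in M_i(k)$, and that $D(T)\le H R(k_0)^2$ for all $T$. Let $\Lambda=B+2\theta(B+\tau)$. Then the spread is halved within $20md\Lambda^2H+4(B+\tau)$ steps.

**Proof.** Let $T\ge4(B+\tau)$. By Eq. (1),
$$a_i(l)\big(x_i(l+1)-x_i(l)\big)=\sum_{e\in M_i(l)}a_e\big(v_e-x_i(l+1)\big).$$
Therefore $|x_i(l+1)-x_i(l)|\le\theta\sum_{e\in M_i(l)}g_e$.

Fix $k\ge k_0+\tau$. Let $I_i$ be the smallest segment of the real line that contains $x_i(l)$ for $k-\tau\le l\le k+B+\tau$. A message $e$ from $j$ to $i$ with $k\le\sigma_e<k+B$ joins $I_j$ to $I_i$ by a segment of length $g_e$. By Assumption 3, the union of all these segments is connected. It contains every value present at time $k$. Thus
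$$R(k)\le\sum_{k\le\sigma_e<k+B}g_e+\theta\sum_{k-\tau\le\rho_e<k+B+\tau}g_e .$$

We sum this relation over $k=k_0+\tau+tB$ with $0\le t<\lfloor(T-2\tau)/B\rfloor$. There are at least $T/(2B)$ such values of $k$. Each message occurs at most once in the first sums, and at most $2+2\tau/B$ times in the second sums. It follows that
$$\sum_{k_0\le\rho_e<k_0+T}g_e\ge\frac{T\,R(k_0+T)}{2\Lambda}.$$
This sum has at most $md(T+\tau)\le5mdT/4$ terms. By the Cauchy–Schwarz inequality,
$$D(T)\ge \frac{T\,R(k_0+T)^2}{5md\Lambda^2}.$$
Hence $R(k_0+T)\le R(k_0)/2$ once we also have $T\ge20md\Lambda^2H$. ∎

The next lemma bounds $D(T)$ when the capacities change rarely.

**Lemma 2** Let $Y_i(k)\ge0$ be any numbers such that $Y_i(k)\ge n_i(k+1)$ whenever $r_i(k)>0$. Then $D(T)\le HR(k_0)^2$ for all $T$, where
$$H=\sum_{i}\Big(Y_i(k_0)+2K+\sum_{k>k_0}|Y_i(k)-Y_i(k-1)|+2\sum_{k\ge k_0}\sum_{e\in M_i(k)}|c_e-Y_i(k)|\Big).$$

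**Proof.** We may assume that $R(k_0)=1$ and that all values lie in $[0,1]$. Fix $i$ and $k$. Write $x=x_i(k)$, $x'=x_i(k+1)$, $Y=Y_i(k)$ and $y=Y-n_i(k+1)$. Relation (4) gives
$$y(x^2-x'^2)\ge\sum_{e\in M_i(k)}ya_e\,(g_e^2+x^2-v_e^2),$$
where both sides vanish if $r_i(k)=0$.

By Eq. (2), $|ya_e-1|=a_e|c_e-Y|\le|c_e-Y|$. Also, $|g_e^2+x^2-v_e^2|\le2$ and $y-r_i(k)=Y-n_i(k)-s_i(k)$. Therefore
$$\sum_{e\in M_i(k)}g_e^2\le\big(Y-n_i(k)\big)x^2-\big(Y-n_i(k+1)\big)x'^2+\Big[\sum_{e\in M_i(k)}v_e^2-s_i(k)x^2\Big]+2\sum_{e\in M_i(k)}|c_e-Y|.$$

We sum over all $i$ and $k_0\le k<k_0+T$. In the brackets, each message sent during these steps has its $v_e^2$ subtracted once and added at most once. Hence the brackets sum to at most $|F(k_0)|\le mK$. For each $i$, summation by parts bounds the total of the first two terms by
$$Y_i(k_0)+K+\sum_{k>k_0}|Y_i(k)-Y_i(k-1)|.$$
Adding these estimates proves the lemma. ∎

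We also need a bound for capacities that change often but stay in a narrow range.

**Lemma 3** Suppose that all capacities lie in $[Y,(1+\epsilon)Y]$, where $Y\ge2K$ and $\epsilon>0$. Then the hypotheses of Lemma 1 hold with $\theta=1/K$ and $H=mYe^{16\epsilon m}$.

**Proof.** For an agent $i$ and a step $k$, write $y=Y-n_i(k+1)$ and $r=r_i(k)$. We have $y-r\ge Y/2\ge K\ge r$, and
$$\frac1{(1+2\epsilon)y}\le a_e\le\frac1y\qquad\text{for }e\in M_i(k).\tag{5}$$
Thus $a_e/a_i(k)\le1/(y-r)\le1/K$.

Give each message the *size* $1$, and give agent $i$ at time $k$ the size $Y-n_i(k)$. The total size at any time is $mY$. Start the backward chain at time $k_0+T$ with probabilities proportional to the sizes. Let
$$\lambda=\frac{16\epsilon}Y,\qquad\Psi(t)=\frac{e^{\lambda t}-1}{e^{\lambda mY}-1}.$$
We claim that every set of total size $t$ has probability at least $\Psi(t)$ at every stage of the chain. By convexity, this holds at the start.

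We divide the backward step from $k+1$ to $k$ into stages. First, one agent at a time, we split agent $i$ into the messages of $M_i(k)$ and a remainder of size $y-r$. These pieces receive the fractions $a_e$ and $a_i(k)$ of its probability. Then we merge every message sent in step $k$ with the remainder of its sender. This produces the correct sizes and probabilities at time $k$. Merging clearly preserves the claim.

Consider a split of agent $i$. Take a set that consists of pieces of $i$ with total size $uy$, together with other pieces of total size $t$. Let $u'$ be the fraction of the probability of $i$ that this set receives. Apply the claim before the split to the other pieces, both with and without $i$. This shows that the set has probability at least $(1-u')\Psi(t)+u'\Psi(t+y)$. The latter is at least $\Psi(t+uy)$ provided that
$$u'\ge\psi(u):=\frac{e^{\lambda yu}-1}{e^{\lambda y}-1}.$$
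If the set contains the remainder, then $u'\ge u\ge\psi(u)$ by Eq. (5). Otherwise $u\le r/y\le1/2$. The convexity of $\psi$ and Eq. (5) then give
$$\psi(u)\le2u\,\psi(1/2)=\frac{2u}{e^{\lambda y/2}+1}\le\frac u{1+2\epsilon}\le u'.$$
This proves the claim.

In particular, every message counted in $D(T)$ is taken with probability at least $\Psi(1)\ge1/H$. Normalize the values to $[0,1]$, and let $W(k)$ be the expected squared value of the node occupied at time $k$. By Eq. (4),
$$W(k)-W(k+1)\ge H^{-1}\sum_{\rho_e=k}g_e^2.$$
Summing over $k$ gives $D(T)\le H$. ∎

### 3.3 Properties of Local Histories

A *history* describes the traffic at a single agent. For each step $k$ it specifies $s(k)\le d$ *slots*, which stand for the messages sent to the agent in that step. Each such slot $e$ has $\sigma_e=k$, an arrival step $\rho_e\in[k,k+\tau]$, and a position in the arrival list of that step.

A history determines the agent's observations, and hence its weights and capacities. We call it *$b$-active* if every interval of $b$ steps contains a step with $s(k)>0$. In a schedule with at least two agents, every history is $B$-active.

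We build slow schedules from *site networks*. A site is an agent with a prescribed history. A *contact* pairs two slots that have the same sending step and belong to different sites; each of the two slots then carries the value of the other site. An unpaired slot is a *loop* and carries the value of its own site. Eq. (1) and the backward chain apply unchanged. A message in transit is regarded as belonging to the site that will receive it.

**Lemma 4** Suppose that in every interval of $B'$ steps, each site has a loop and the contacts connect all the sites. Then there is an undirected schedule with $2d$ agents per site that satisfies Assumptions 2–4 with $B=dB'$, and in which every agent has the history of its site. If at some time all nodes have the values of the corresponding nodes of the site network, then this remains true at all later times.

**Proof.** The agents are the pairs $(u,z)$, where $u$ is a site and $z\in\mathbb Z_{2d}$. For each pair of sites $u,v$, number their contacts in order of time. For $u=v$, number the loops instead. Replace the $l$-th of these by the edges
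$$\{(u,z),(v,2l+1-z)\},\qquad z\in\mathbb Z_{2d}.$$
These edges form a perfect matching, also when $u=v$, because $2l+1$ is odd. Each message inherits its arrival step and list position from its slot.

Any $d$ consecutive values of $l$ give disjoint matchings, so the graphs have no parallel edges. For $u=v$, their union joins every even $z$ to every odd $z$. Thus any $dB'$ consecutive graphs have a connected union. Finally, each copy of a site applies the same weights to the same values as the site does. ∎

We next consider an *isolated* site, all of whose slots are loops. Let $\kappa=\eta^{\tau+1}$.

**Lemma 5** For every history there are numbers $y(k)$ and *masses* $\mu_e$ with the following properties.

(a) We have $\mu_e=a_e\,y(\rho_e+1)$ and $y(k)+\sum_{e\in F(k)}\mu_e=1$. Moreover, $\kappa\le\mu_e\le1-\kappa$.

(b) Let $\delta>0$, and let $G$ be sufficiently large in terms of $\delta,\eta,\tau$ only. From any node at time $\sigma_e+G$, the backward chain of the isolated site takes $e$ with a probability within $\delta$ of $\mu_e$.

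**Proof.** Every message in transit at time $k+\tau$ was sent at step $k$ or later. Hence, from any node at time $k+\tau$, the chain is at the agent at time $k$ with probability at least $\eta^\tau$. Consequently, the laws at time $k$ of any two chains started at times at least $k+l\tau$ differ by at most $(1-\eta^\tau)^l$ in total variation. These laws therefore converge as the starting time tends to infinity.

Let $y(k)\ge\eta^\tau$ be the limiting probability of being at the agent at time $k$. Let $\mu_e$ be the limiting probability of taking $e$. Part (b), the two identities, and the bound $\mu_e\ge\kappa$ follow.

With probability at least $\kappa$, the chain is at the agent at time $\sigma_e+1$ and takes no message in step $\sigma_e$. It then avoids $e$, so $\mu_e\le1-\kappa$. ∎

The following lemma is the key step. It says that under a fast rule, the masses in two different histories must be nearly proportional on long intervals.

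**Lemma 6** Suppose that the rule is not exponential. For all $b$, $L$ and $\epsilon>0$, there is an $N$ with the following property. Let $h$ be a $b$-active history with masses $\mu_e$. Let $h'$ be a history with exactly one slot in each step $k$, of mass $\nu_k$. For each slot $e$ of $h$, define its *share*
$$q_e=\frac{\mu_e}{\mu_e+\nu_{\sigma_e}}.$$
Then every interval of $N$ steps contains an interval of $L$ steps such that the shares of the slots sent in it differ by at most $\epsilon$.

**Proof.** Suppose that the assertion fails for some $b,L,\epsilon$. Then there are arbitrarily long intervals $I$, each with its own pair $h,h'$, in which every $L$ consecutive steps contain the sending steps of slots $e,f$ with $q_e-q_f>\epsilon$. We show that the rule is exponential.

*Choice of the contact steps.* Let $\delta=\kappa\epsilon/12$. Choose $n_0$ with $(1-2\kappa)^{n_0}\le\epsilon/8$, and choose $G>b+\tau$ as in Lemma 5(b).

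Starting at the left end $k_0$ of $I$, divide $I$ into *cells* of $L+G$ steps. In the first $L$ steps of each cell, select slots $e,f$ as above. Color the cell by the pair $(p,p')$ obtained by rounding $q_e$ and $q_f$ down to multiples of $\delta$. Then $p-p'\ge\epsilon-\delta$.

Group consecutive cells into *blocks* of $2n_0\lceil1+1/\delta\rceil^2$ cells, discarding an incomplete last block. Each block contains $2n_0$ cells of one color. The slots $e$ of the later $n_0$ of these cells form the *even phase* of the block. The slots $f$ of the earlier $n_0$ cells form its *odd phase*.

*The network.* For an odd $S\ge5$, take the sites $\pm1,\dots,\pm S$. Even sites have the history $h$, and odd sites have the history $h'$. For $1\le j<S$, link $j$ joins the sites $j$ and $j+1$, and link $-j$ is its mirror image. Link $0$ joins the sites $-1$ and $1$.

For each slot of an even phase, we make a contact on every even link. We use that slot at the sites with history $h$, and the unique slot of the same step at the sites with history $h'$. In the same way, each slot of an odd phase gives a contact on every odd link. Outside the blocks, we use every second step in which $h$ has a slot to make contacts, alternately on the even and the odd links. All other slots are loops.

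Lemma 4 applies with $B'$ equal to twice the block length plus $8b$. This number does not depend on $S$, $I$, $h$ or $h'$.

*One phase.* The backward chain can change its site only in a step with contacts. Suppose that it enters an even phase on an even link other than link $0$, and condition on its path so far. It stays on this link throughout the phase. Let $w$ be the probability that it is at the site with history $h'$.

The $G$ steps after each contact have no contacts, so Lemma 5(b) applies at both sites. A contact with masses $\mu,\nu$ and share $q$ therefore changes $w$ to $w'=w+(1-w)\mu-w\nu+\zeta$, where $|\zeta|\le\delta$. Equivalently,
$$w'-p=(1-\mu-\nu)(w-p)+(\mu+\nu)(q-p)+\zeta .$$
Hence $|w'-p|\le(1-2\kappa)|w-p|+3\delta$. After $n_0$ contacts,
$$|w-p|\le(1-2\kappa)^{n_0}+\frac{3\delta}{2\kappa}\le\frac\epsilon4.$$
The same estimate holds for an odd phase, with $p'$ in place of $p$.

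On a positive even link, the higher site has history $h'$. The chain thus ends an even phase at the higher site with probability at least $p_1=p-\epsilon/4$. On a positive odd link, the higher site has history $h$. The chain ends an odd phase there with probability at least $p_2=1-p'-\epsilon/4$. We have
$$p_1+p_2\ge1+\epsilon/4,$$
and in particular $p_1$ and $p_2$ are positive.

*The drift.* When the chain enters a block, let $J$ be the even link that contains its site. If $2\le J\le S-3$, then the block changes $J$ by $2$, $0$ or $-2$. The conditional probabilities $P_+$ and $P_-$ of an increase and a decrease satisfy
$$P_+-P_-\ge p_1p_2-(1-p_1)(1-p_2)\ge\epsilon/4.$$
With $z=1-\epsilon/4$, this gives $P_-\le zP_+$. Hence the conditional expectation of $z^{J/2}$ does not increase. If instead $J=S-1$, then the next value of $z^{J/2}$ is at most $z^{(S-3)/2}$.

Start the chain at site $S$ at the end of the $t$-th block, and stop it when $J=0$. By the preceding estimates, it reaches $J=0$ by time $k_0$ with probability at most $(t+1)z^{(S-3)/2}$. It cannot visit a negative site without doing so.

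At time $k_0$, give every node the sign of its site as its value, so that $R(k_0)=2$. If $(t+1)z^{(S-3)/2}<1/4$, then the value of site $S$ after $t$ blocks exceeds $1/2$. By symmetry, the value of site $-S$ is below $-1/2$, so the spread has not been halved. Since $I$ can be arbitrarily long, Lemma 4 gives
$$T(4dS,dB')\ge\tfrac14z^{-(S-3)/2}-2$$
for all odd $S\ge5$. As $T(m,B)$ is nondecreasing in $m$, the rule is exponential. ∎

### 3.4 Convergence Results

We first show that counting achieves the optimal order in $m$.

**Proposition 1** Let Assumptions 2–4 hold.

(a) The rule (3) with $Y_0=0$ satisfies Assumption 1, and
$$T(m,B)\le724\,d^2(\tau+1)(B+\tau)^2m^2.$$

(b) The rule (3) with $Y_0=2K$ satisfies Assumption 1, and
$$T(m,B)\le724\,d^2(\tau+1)B^2m^2.$$
Under this rule, all values converge to the average of the initial values.

(c) For every rule that satisfies Assumption 1, and every $B\ge3$,
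$$T(m,B)\ge\tfrac14(\tau+1)\lfloor m/4\rfloor^2.$$

**Proof.** (a), (b) The numbers $Y_i(k)$ are nondecreasing and at most $2K$, and $c_e=Y_i(k)$ for $e\in M_i(k)$. If $r_i(k)>0$, then $Y_i(k)\ge2$ and
$$a_i(k)=\frac{Y_i(k)-n_i(k)-s_i(k)}{Y_i(k)-n_i(k+1)}\ge\frac12,\qquad a_e\ge\frac1{2K},\qquad\frac{a_e}{a_i(k)}\le\frac2{Y_i(k)}.$$
Lemma 2 gives $H\le4mK$. In part (a) we take $\theta=1$, so that $\Lambda\le3(B+\tau)$. In part (b) we take $\theta=1/K$, so that $\Lambda\le3B$. Both bounds now follow from Lemma 1.

In part (b), Eqs. (1) and (3) show that the sum
$$\sum_i\big(2K-n_i(k)\big)x_i(k)+\sum_{e\in F(k)}v_e$$
does not depend on $k$. Its initial value is $2K\sum_ix_i(0)$, and its coefficients add up to $2Km$. This identifies the common limit as the average.

(c) Let $N=\lfloor m/4\rfloor\ge1$, and consider a cycle of $4N$ agents. In each pair of steps $2l,2l+1$, use its two perfect matchings in an independent, uniformly random order. Give every message the delay $\tau$.

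All agents have the same history, so the times at which the backward chain takes messages do not depend on the matchings. Successive messages that it takes were sent at least $\tau+1\ge2$ steps apart, and hence in different pairs of steps. Averaged over the matchings, the chain from time $T$ to time $0$ is therefore a simple random walk with at most $T/(\tau+1)$ moves.

Let $x_i(0)$ be the distance from agent $i$ to agent $0$. Then $R(0)=2N$, and
$$\mathbb E\,[x_{2N}(T)-x_0(T)]\ge2N-2\sqrt{T/(\tau+1)}.$$
If $T<(\tau+1)N^2/4$, it follows that some schedule has $R(T)>N$. ∎

For fixed $d$ and $B\ge3$, parts (b) and (c) match in both $m$ and $\tau$.

**Remark 1** Without balance, no rule of the form in Assumption 1(a) is fast, even on a fixed graph of degree at most three with no delays. Take the agents $-S,\dots,S$. Let each $i>0$ hear from those of $i-1,i+1,i+2$ that exist. Use the mirror image for $i<0$, and let agent $0$ hear from $\pm1$. List the arrivals in independent, uniformly random orders.

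A backward chain that leaves an agent $i\in[1,S-2]$ then moves by $-1$, $1$ or $2$ with equal probabilities. Such a move does not increase the expectation of $2^{-i}$. Hence, from $S$, the chain reaches $0$ within $t$ steps with probability at most $(t+1)2^{2-S}$. If $x_i(0)=\operatorname{sign}(i)$ and $t+1<2^{S-4}$, some choice of the orders gives $R(t)>R(0)/2$.

We now prove our main result. It places no restriction on the memory of the rule.

**Proposition 2** Let Assumptions 1–4 hold, and suppose that the rule is not exponential. For all $b$, $L$ and $\epsilon>0$, there is an $N$ with the following property. In every $b$-active history, every interval of $N$ steps contains an interval of $L$ steps on which
$$|c_e-c_f|\le\epsilon\qquad\text{for all arriving messages }e,f.$$

**Proof.** We use four reference histories $h^{j,\pm}$, where $j\in\{0,1\}$. Each has one slot per step. The slot of a step $k\equiv j\pmod2$ has delay one, and all other slots have delay zero. For $k\equiv j$, the slots of steps $k$ and $k+1$ thus arrive together. In $h^{j,+}$ they are listed in the order of sending, and in $h^{j,-}$ they are listed in the reverse order. Let $\nu_k^{j,\pm}$ denote the masses.

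The histories $h^{j,+}$ and $h^{j,-}$ produce the same observations. The rule therefore gives both of them the same list of weights $(w_1,w_2)$ in step $k+1$. By Lemma 5(a),
$$\frac{\nu^{j,+}_k}{\nu^{j,+}_{k+1}}\cdot\frac{\nu^{j,-}_k}{\nu^{j,-}_{k+1}}=\frac{w_1}{w_2}\cdot\frac{w_2}{w_1}=1\qquad\text{for }k\equiv j\pmod 2.\tag{6}$$

Let $h$ be the given history, and let $\epsilon'>0$ be small. We apply Lemma 6 four times, on nested intervals, to compare each of $h$, $h^{0,-}$, $h^{1,+}$ and $h^{1,-}$ with $h'=h^{0,+}$. This gives an $N$ that does not depend on $h$. Every interval of $N$ steps contains an interval $I$ of $L+\tau$ steps on which each of the four families of shares varies by at most $\epsilon'$.

Write $\approx$ for equality up to a factor $1+O(\epsilon')$, where the constant depends only on $\eta,d,\tau,L$. All masses lie in $[\kappa,1]$. Hence, on $I$, the masses of each of the four histories are proportional to $\nu^{0,+}_k$ up to such a factor.

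For $k,k+1\in I$, Eq. (6) now gives $(\nu_k^{0,+}/\nu_{k+1}^{0,+})^2\approx1$. Thus $\nu^{0,+}_k$ is approximately constant on $I$. It follows that there is a $\mu\in[\kappa,1]$ with $\mu_e\approx\mu$ for all slots $e$ of $h$ sent in $I$.

Finally, let $e$ arrive in one of the last $L$ steps of $I$, say step $k$. Then $e$ and all messages of $F(k+1)$ were sent in $I$. By Eq. (2) and Lemma 5(a),
$$c_e=\frac{y(k+1)}{\mu_e}+|F(k+1)|=\frac1{\mu_e}+\sum_{f\in F(k+1)}\Big(1-\frac{\mu_f}{\mu_e}\Big)=\frac1\mu+O(\epsilon').$$
Choosing $\epsilon'$ small enough completes the proof. ∎

For rules with finitely many states, this necessary condition leads to an exact classification. List the messages of a history in the order of arrival. A *change of capacity* occurs at a message whose capacity differs from that of the preceding message.

**Proposition 3** Let Assumptions 1–4 hold, and let the rule have $Q<\infty$ states.

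(a) If the number of changes of capacity is bounded over all histories, then $T(m,B)=\Theta(m^2)$ for every fixed $B\ge3$.

(b) Otherwise, the rule is exponential.

(c) Every rule with $Q\le d\tau$ is exponential, and there is a rule with $Q=d\tau+1$ to which part (a) applies.

**Proof.** (a) Let $Y_i(k)$ be the capacity of the last message that agent $i$ has received by the end of step $k$, or $0$ if there is none. All capacities are at most $1/\eta+K$, and at most $K$ messages reach an agent in one step. Lemma 2 therefore gives $H=O(m)$. The upper bound follows from Lemma 1 with $\theta=1/\eta$. The lower bound is Proposition 1(c).

(b) Let the *configuration* at time $k$ consist of the state of the automaton, the multiset $\{\rho_e-k\mid e\in F(k)\}$, and the capacity of the last message received, if any. There are finitely many configurations.

Since the number of changes is unbounded, some history has two steps that both contain a change and begin in the same configuration. We repeat forever the part of this history from the first of these steps up to, but excluding, the second. This gives an eventually periodic history with a change of the same nonzero size in every period. Each period contains an arrival, and hence also a slot, so the history is $b$-active for some $b$. It violates the conclusion of Proposition 2, so the rule is exponential.

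(c) Consider a history with $s(k)=d$ for all $k$, in which messages arrive in the order of sending. Let the backlog periodically run through $0,0,1,1,\dots,d\tau,d\tau$ and then return to $0$ in unit steps. This prescribes $r(k)\in\{d-1,d,d+1\}$.

All delays in this history are at most $\tau$. Indeed, if a slot of step $k$ were in transit at time $k+\tau+1$, then the $d\tau$ slots of the next $\tau$ steps would also be in transit. The backlog would then exceed $d\tau$.

If the rule is not exponential, part (b) shows that the capacity in this history is eventually a constant $Y$. On the observation $(s,r)=(d,d)$, the automaton must then produce the weight $1/(Y-n)$ for each backlog $n=0,\dots,d\tau$. These $d\tau+1$ different outputs on the same input require $d\tau+1$ states. The rule (3) with $Y_0=2K$ attains this number. ∎

**Remark 2** In part (b), slow convergence already occurs from ordinary initial values at time $0$. The periodic history and the four reference histories have eventually periodic weights, and hence eventually periodic masses. If all four families of shares were eventually constant, the proof of Proposition 2 would make the capacity eventually constant. Thus the construction of Lemma 6 applies to one fixed pair of histories on an interval $[k_0,\infty)$. We may omit all contacts before $k_0$, which increases $B$ by a constant, and assign the values $\pm1$ at time $0$.

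Our last result bounds the cost of deviating from counting. It applies in particular to the *constant-gain rule* $a_e=\alpha$, which is doubly stochastic on balanced graphs in the absence of delays.

**Proposition 4** Let Assumptions 1–4 hold.

(a) If all capacities in all histories lie in $[Y,(1+\epsilon)Y]$, where $Y\ge2K$ and $\epsilon>0$, then
$$T(m,B)\le182\,dB^2\,Ym^2e^{16\epsilon m}.$$

(b) There is an absolute constant $c>0$ such that, for $0<\alpha\le1/(2K)$, $B\ge6\tau$ and $m\ge65$, the constant-gain rule satisfies
$$c\,\frac{m^2}\alpha\,e^{c\alpha\tau m}\le T(m,B)\le182\,dB^2\,\frac{m^2}\alpha\,e^{16d\alpha\tau m}.$$
The lower bound holds from time $0$ on a periodic sequence of matchings in which every delay equals $\tau$. On that schedule it holds for every $\alpha\in(0,1)$.

**Proof.** Part (a) follows from Lemmas 1 and 3, with $\Lambda\le3B$. The upper bound in part (b) is the case $Y=1/\alpha$ and $\epsilon=\alpha d\tau$.

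For the lower bound, let
$$N=\lfloor(m-1)/4\rfloor\ge16,\qquad\ell=\lfloor(\tau+1)/2\rfloor,\qquad\xi=(1-\alpha)^\ell,\qquad\beta=1-\xi.$$
Cover the path $-2N,\dots,2N$ by the triples $(u,v,w)=(2j,2j+1,2j+2)$, $0\le j<N$, and their mirror images. Color the triples alternately along the path. The two colors act in alternate *rounds* of $\tau+2\ell$ steps.

An active triple uses the edge $\{u,v\}$ in the first $\ell$ steps of the round, and the edge $\{v,w\}$ in the next $\ell$ steps. Since $2\ell-1\le\tau$, all messages carry values from the start of the round. They all arrive within the round, which therefore acts on the triple by the matrix
$$\begin{pmatrix}\xi&\beta&0\\ \xi\beta&\xi^2&\beta\\0&\beta&\xi\end{pmatrix}.$$

Hence the matrix $P_l$ of round $l$ is self-adjoint for the inner product with weights $\pi_i=\xi^{-\lceil|i|/2\rceil}$. Its diagonal entries are at least $\xi^2$, so its eigenvalues are at least $2\xi^2-1$. The positive semidefinite form $\mathcal E_l(f,g)=\langle f,(I-P_l)g\rangle$ thus satisfies
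$$\|g\|^2-\|P_lg\|^2\ge2\xi^2\mathcal E_l(g,g).\tag{7}$$

Let $N'=\lfloor N/2\rfloor$, and take the initial values $f(i)=\max\{-1,\min\{1,i/N'\}\}$. With $\Pi=\sum_i\pi_i$, we have
$$\Pi\ge2N\xi^{-N/2},\qquad\|f\|^2\ge\tfrac34\Pi,\qquad\mathcal E_l(f,f)\le E:=\frac{2\beta\xi^{-N/4}}{N'}.$$
Let $f_t$ denote the values after $t$ rounds. The Cauchy–Schwarz inequality and Eq. (7) give
$$\langle f,f-f_t\rangle=\sum_{l=1}^t\mathcal E_l(f,f_{l-1})\le\frac{\sqrt{tE}\,\|f\|}{\sqrt2\,\xi}.$$

For $t\le t^*:=3NN'\xi^{2-N/4}/(32\beta)$, the right side is at most $\|f\|^2/4$. Then $\langle f,f_t\rangle\ge9\Pi/16$. Since $\sum_i\pi_if(i)=0$ and $|f|\le1$, the spread of $f_t$ is at least $9/8$, whereas $R(0)=2$. Hence the halving time is at least $\tau\lfloor t^*\rfloor$.

Finally, $\beta\le\alpha\tau$, $\xi\le e^{-\alpha\tau/2}$, $2-N/4\le-N/8$ and $t^*\ge1$. Therefore
$$\tau\lfloor t^*\rfloor\ge\frac{3NN'}{64\alpha}\,e^{\alpha\tau N/16},$$
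which proves the lower bound. ∎

For example, pairwise averaging with $\alpha=1/2$ can become exponentially slow when every message is exactly one step late. For fixed $d$, $\tau$ and $B\ge6\tau$, even the best constant gain chosen with knowledge of $m$ has halving time $\Theta(m^3)$. Counting achieves $\Theta(m^2)$ without that knowledge.

## 4 Conclusions

We studied deterministic local weight rules for consensus on balanced time-varying networks with bounded delays. Counting outstanding messages gives a quadratic halving time, and every rule that avoids exponential time must approximately count on long intervals. For finite-memory rules, this gives a complete classification and the exact memory threshold $d\tau+1$.

For rules with unbounded memory, the condition of Proposition 2 is necessary, and we do not claim that it is sufficient. Its proof uses the possibility that two messages are listed in the reverse order of sending. Our classification does not cover protocols that use time stamps, sender identities or randomization, or that buffer or discard messages. It remains open to classify those protocols, to treat channels that preserve order, and to find the best dependence on $B$ and $d$.
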